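\documentclass[conference]{IEEEtran}

\usepackage{xcolor}
\usepackage{tcolorbox}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathsf F}
\newcommand{\E}{\mathsf E}
\newcommand{\K}{\mathsf K}
\newcommand{\LL}{\mathsf L}
\newcommand{\Et}{\widetilde{\mathsf E}}
\newcommand{\Kb}{\overline{\mathsf K}}
\DeclareMathOperator{\Gal}{Gal}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Alb}{Alb}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\Spec}{Spec}

\title{Support Constrained MRD Codes with Arbitrary\\Galois Group in Characteristic Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

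\begin{abstract}
Gabidulin codes are linear maximum rank distance (MRD) codes over a cyclic Galois extension $\E/\F$, and Yildiz \textit{et al.} determined which zero patterns their generator matrices can have in characteristic zero. In this paper we remove the assumption on the extension. Let $\F$ be a finitely generated field of characteristic zero that is not a number field, or a function field in at least two variables over any field of characteristic zero. We show that \emph{every} finite extension $\E/\F$ carries $\E$--linear MRD codes of all dimensions and lengths $k\le n\le[\E:\F]$, with every zero pattern that an MDS code can have. For an extension of number fields, the same holds after a finite base change that preserves the Galois group.

The codes come from a construction in which the generator of the Galois group is replaced by a genus one curve without points of small degree. This construction also has a decoder that uses only linear algebra.
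\end{abstract}

\section{Introduction}
A Gabidulin code~\cite{delsarte,gabidulin} over a field extension $\E/\F$ consists of the evaluations of low degree polynomials in a generator of $\Gal(\E/\F)$. The construction yields maximum rank distance (MRD) codes over every cyclic Galois extension~\cite{guralnick,roth,augot}, and it has no direct counterpart for other extensions. For abelian Galois groups, polynomials in several generators give rank analogues of Reed--Muller codes~\cite{acln}, which in general are not MRD. In the recent survey~\cite{nerizullo}, the existence theorem for MRD codes still assumes a cyclic extension, and codes that are linear over a general extension are proposed as a research direction.

The same assumption appears in the study of sparse generator matrices. The GM--MDS theorem~\cite{dau,yildizrs,lovett} says that one intersection condition decides which zero patterns occur in generator matrices of Reed--Solomon codes. This condition also decides the question for Gabidulin codes over large finite fields~\cite{yildizgab} and, by the work of Yildiz, Raviv and Hassibi~\cite{yrh}, over cyclic extensions in characteristic zero. Every extension of finite fields is cyclic. In characteristic zero, on the other hand, every finite group occurs as a Galois group. To the best of our knowledge, it was not known for a general group whether MRD codes of full length and all dimensions exist, even without support constraints.

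In this paper we show that the Galois group imposes no restriction. If $\F$ is, for example, $\mathbb Q(t)$ or $\mathbb C(s,t)$, then the intersection condition is necessary and sufficient for the existence of a support constrained MRD code over every finite extension of $\F$. Among finitely generated fields of characteristic zero, only number fields are not covered by this statement, and for them we prove it after a finite base change.

The proof has two parts. The first is an elementary construction of MRD codes over an extension of degree $m$ from a genus one curve that has no point of degree less than $m$. Its generator matrix resembles Neri's Cauchy form of a Gabidulin code~\cite{neri}, with the residue theorem in the role of the additive Hilbert Theorem~90, and the underlying space of functions is the space of sections of one of Atiyah's vector bundles~\cite{atiyah}. The second part produces such a curve over a residue field of $\F$, from which the code can be lifted. Here we prove two specialization lemmas for torsors, in the spirit of~\cite{ghms,graberstarr} and of the arithmetic questions in~\cite{ghmsjumps}. The support constraints are then imposed by the Schwartz--Zippel argument of~\cite{yrh}; see~\cite{zullo} for a finite field version of this step that applies to arbitrary MRD codes. Our decoder follows the method of error-correcting pairs~\cite{pairs}.

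Section~\ref{section:setup} contains the background and the problem. The results and the construction are in Section~\ref{section:main}. Section~\ref{section:more} produces the required curves, and Section~\ref{section:proofs} completes the proofs.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, and $\mathbf X_{I,:}$ and $\mathbf X_{:,I}$ for the submatrices of $\mathbf X$ formed by the rows, respectively columns, in $I$. The $j$'th unit column vector is $\mathbf e_j$. Except for residue fields at primes of number fields, all fields have characteristic zero. An algebraic closure of $\K$ is $\Kb$, and the residue field of a point $b$ of a $\K$--scheme is $\K(b)$. A variety is \emph{nice} if it is smooth, projective and geometrically integral. We write $\Alb$ and $\Jac$ for Albanese and Jacobian varieties, and $A[M]$ for the $M$--torsion of an abelian variety $A$.

\section{Problem Setup}\label{section:setup}
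This section recalls the facts on extensions, codes and curves that are needed to state the results.

\subsection{Field extensions}
Throughout, $\E/\F$ is an extension of degree $m\ge2$, not necessarily Galois. Its Galois closure is $\Et$, and we call $\Gamma=\Gal(\Et/\F)$ its Galois group. This group permutes the $m$ embeddings of $\E$ into $\Et$ over $\F$ transitively, and we identify them with $[m]$. If $\F'/\F$ is linearly disjoint from $\Et$, then $\E\F'/\F'$ again has degree $m$ and Galois group $\Gamma$.

\subsection{Rank metric codes}
The rank of $\mathbf c\in\E^n$ is the dimension of the $\F$--span of its entries. The rank distance $d_R$ of a $k$--dimensional $\E$--subspace of $\E^n$ is the least rank of its nonzero elements. It is at most the Hamming distance, and so at most $n-k+1$. If $d_R=n-k+1$, the subspace is an $[n,k]_{\E/\F}$ MRD code.

A row vector $\mathbf c$ has rank at most $n-k$ exactly when $\mathbf c\mathbf Y=0$ for some $\mathbf Y\in\F^{n\times k}$ of rank $k$. This gives the criterion of~\cite{gabidulin}: a matrix $\mathbf A\in\E^{k\times n}$ generates an $[n,k]_{\E/\F}$ MRD code if and only if
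\begin{align}\label{eq:mrd}
\det(\mathbf A\mathbf Y)\neq0\quad\text{for all }\mathbf Y\in\F^{n\times k}\text{ of rank }k.
\end{align}
We then call $\mathbf A$ an \emph{MRD matrix}. In that case $\mathbf A\mathbf R$ is also an MRD matrix for every $\mathbf R\in\F^{n\times n'}$ of rank $n'\ge k$.

\subsection{Genus one curves}
Let $C$ be a nice curve of genus one over $\F$, and let $\omega$ be a nonzero regular differential on it. The degree of a closed point $Q$ is $[\F(Q):\F]$. Suppose that this degree is $m$, and let $\mathcal L(Q)$ be the space of functions with at most a simple pole at $Q$ and no other pole. By the Riemann--Roch theorem, $\dim_\F\mathcal L(Q)=m$.

Let $\res f\in\F(Q)$ be the residue of $f\omega$ at $Q$. If $f$ has no pole outside $Q$, then $\Tr\res f=0$ by the residue theorem, where $\Tr$ is the trace from $\F(Q)$ to $\F$. Since $\omega$ has no zeros, a dimension count gives the exact sequence
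\begin{align}\label{eq:residue}
0\longrightarrow\F\longrightarrow\mathcal L(Q)\xrightarrow{\ \res\ }\F(Q)\xrightarrow{\ \Tr\ }\F\longrightarrow0.
\end{align}

If $C$ is a torsor under an elliptic curve $J$, the order of its class in $H^1(\F,J)$ is its \emph{period}. By restriction and corestriction, the period divides the degree of every closed point of $C$.

\subsection{Problem definition}
Given $k\le n\le m$ and $\mathcal Z_1,\dots,\mathcal Z_k\subseteq[n]$, we look for an $[n,k]_{\E/\F}$ MRD code with a generator matrix $\mathbf G$ such that
\begin{align}\label{eq:zeros}
\mathbf G_{ij}=0\qquad\text{for all }i\in[k],\ j\in\mathcal Z_i.
\end{align}
Define
\begin{align}\label{eq:ell}\textstyle
\ell=\max\limits_{\varnothing\neq\Omega\subseteq[k]}\left(\left|\bigcap_{i\in\Omega}\mathcal Z_i\right|+|\Omega|\right).
\end{align}
The Singleton bound, applied to the rows in $\Omega$ with their common zeros deleted, shows that (\ref{eq:zeros}) forces $d_R\le n-\ell+1$. Hence a necessary condition is
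\begin{align}\label{eq:cond}\textstyle
\left|\bigcap_{i\in\Omega}\mathcal Z_i\right|+|\Omega|\le k\qquad\text{for all }\varnothing\neq\Omega\subseteq[k].
\end{align}
For cyclic Galois extensions it is also sufficient~\cite[Thm.~1]{yrh}. We stress that $\E$ is prescribed and that the code must be linear over it. If only an $\F$--linear space of matrices is wanted, one may use any cyclic extension of degree $m$ that $\F$ has.

For general extensions some hypothesis on $\F$ is needed. For instance, the quadratic closure $\F$ of $\mathbb Q$ has quartic extensions $\E$, with Galois group $A_4$. For $\mathbf A\in\E^{2\times4}$, the equation $\det(\mathbf A\mathbf Y)=0$ amounts to four $\F$--linear equations in the six Pl\"ucker coordinates of $\mathbf Y$. Their solutions include a projective line, which meets the Pl\"ucker quadric in an $\F$--point. So there is no $[4,2]_{\E/\F}$ MRD code.

\section{Main Results}\label{section:main}
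We first state the existence theorems, and then give the construction behind them. The theorems are proved in Section~\ref{section:proofs}.

\begin{theorem}\label{thm:main}
Let $\F$ be a field of characteristic zero that is
\begin{enumerate}[(a)]
\item finitely generated over $\mathbb Q$ and not a number field, or
\item finitely generated and of transcendence degree at least two over some subfield.
\end{enumerate}
Let $\E/\F$ be any extension of degree $m$, and let $k\le n\le m$. Then an $[n,k]_{\E/\F}$ MRD code with a generator matrix satisfying (\ref{eq:zeros}) exists if and only if (\ref{eq:cond}) holds.
\end{theorem}

\begin{theorem}\label{thm:number}
Let $\E/\F$ be any extension of number fields of degree $m$. There is a finite extension $\F'/\F$, linearly disjoint from $\Et$, such that the conclusion of Theorem~\ref{thm:main} holds for $\E\F'/\F'$ and all $k\le n\le m$. If $\Gamma$ contains an $m$--cycle, one may take $\F'=\F$.
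\end{theorem}

In particular, every transitive permutation group is the Galois group of an extension of number fields that has MRD codes of full length and all dimensions. As in~\cite{yildizgab,yrh}, the theorems also settle the patterns that violate (\ref{eq:cond}).

\begin{corollary}\label{corollary}
Over the extensions $\E/\F$ of Theorem~\ref{thm:main} and $\E\F'/\F'$ of Theorem~\ref{thm:number}, suppose that $\ell\le n\le m$ in (\ref{eq:ell}). Then the largest rank distance of a $k$--dimensional code with a generator matrix satisfying (\ref{eq:zeros}) is $n-\ell+1$.
\end{corollary}
\begin{proof}
The upper bound was noted above. After appending $\ell-k$ empty sets, the pattern satisfies (\ref{eq:cond}) with $\ell$ in place of $k$. Take a generator matrix of an $[n,\ell]$ MRD code with this pattern, and keep its first $k$ rows.
\end{proof}

We do not know whether $\F'=\F$ is always possible in Theorem~\ref{thm:number}, and our proof gives no bound on $[\F':\F]$. The case of an $m$--cycle is a simple reduction modulo an inert prime, but no local argument can prove the theorem in general. To see this, let $\mathbf A\in\E^{2\times m}$, and let $v$ be a place of $\F$ such that some of the factors of $\E\otimes\F_v$ have total degree $d$ with $2\le d<m/2$. Since $2d<m$, there is a nonzero $\mathbf y\in\F_v^m$ for which $\mathbf A\mathbf y$ vanishes in these factors. The equation $\det[\mathbf A\mathbf y\ \ \mathbf A\mathbf y']=0$ then imposes at most $m-2$ linear conditions on $\mathbf y'$, so (\ref{eq:mrd}) fails over $\F_v$. For a Galois extension with group $A_5$ this happens at every place, because $m=60$ and decomposition groups, being solvable, have order at most $12$. For this group, the $[60,2]$ codes of Theorem~\ref{thm:number} satisfy (\ref{eq:mrd}) over $\F'$ and over none of its completions.

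\subsection{Code Construction}
Call a triple $(C,P,Q)$ \emph{admissible} for $\E/\F$ if
\begin{itemize}
\item $C$ is a nice genus one curve over $\F$ with no closed point of degree less than $m$,
\item $P$ and $Q$ are closed points of degree $m$ that are not linearly equivalent, and
\item $\F(P)\cong\E$ over $\F$.
\end{itemize}
Every $f\in\mathcal L(Q)$ then has a value $f(P)\in\E$. Sets that satisfy (\ref{eq:cond}) can be enlarged to size $k-1$ while preserving (\ref{eq:cond})~\cite[Thm.~2]{dau}, so we assume that $|\mathcal Z_i|=k-1$ for all~$i$.

\begin{tcolorbox}[colframe=black,colback=white,sharp corners,boxrule=0.45pt]
\textbf{Inputs:} An admissible triple $(C,P,Q)$, a finite nonempty set $S\subset\F$, and sets $\mathcal Z_1,\dots,\mathcal Z_k\subseteq[n]$ of size $k-1$ satisfying (\ref{eq:cond}).

\textbf{Steps:}
\begin{itemize}
\item Pick $\F$--linearly independent $x_1,\dots,x_k\in\F(Q)$.
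\item Pick an $\F$--basis $\lambda_1,\dots,\lambda_{m-k}$ of the space of all $\lambda\in\F(Q)$ with $\Tr(\lambda x_i)=0$ for every $i\in[k]$.
\item Using (\ref{eq:residue}), find $f_{ij}\in\mathcal L(Q)$ with $\res f_{ij}=x_i\lambda_j$, and put
\begin{align}\label{eq:A}
\mathbf A=\begin{bmatrix}\mathbf I_k&\big(f_{ij}(P)\big)_{i,j}\end{bmatrix}\in\E^{k\times m}.
\end{align}
\item Draw $\mathbf R\in S^{m\times n}$ uniformly, and put $\mathbf B=\mathbf A\mathbf R$.
\item Put $\mathbf T_{ij}=\det\begin{bmatrix}\mathbf e_j&\mathbf B_{:,\mathcal Z_i}\end{bmatrix}$ for $i,j\in[k]$.
\end{itemize}

\textbf{Output:} The matrix $\mathbf G=\mathbf T\mathbf B\in\E^{k\times n}$.
\end{tcolorbox}

Let $\mathbf x=(x_1,\dots,x_k)^\top$, and consider the $\F$--space of column vectors
\begin{align*}
U=\{\mathbf u\in\mathcal L(Q)^k:\ \res\mathbf u=\lambda\mathbf x\text{ for some }\lambda\in\F(Q)\}.
\end{align*}
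By (\ref{eq:residue}), the $k$ unit vectors and the $m-k$ vectors $(f_{1j},\dots,f_{kj})^\top$ form a basis of $U$. The columns of $\mathbf A$ are the values of this basis at $P$. The next lemma takes the place of the nonvanishing of the Moore determinant.

\begin{lemma}\label{lemma:mrd}
The matrix $\mathbf A$ in (\ref{eq:A}) is an MRD matrix.
\end{lemma}
\begin{proof}
First, every minor of a matrix with columns in $U$ lies in $\mathcal L(Q)$. Indeed, write the completed local ring at $Q$ as $\F(Q)[[\tau]]$. Each column is a scalar multiple of $\tau^{-1}\mathbf x$ plus a regular vector. When the minor is expanded by multilinearity, the terms that contain $\mathbf x$ twice vanish.

Next, we show that at most $k$ elements of $U$ that are independent over $\F$ are also independent over the function field $\F(C)$. Otherwise, a minimal dependent subfamily gives
\begin{align*}
\mathbf u_{r+1}=g_1\mathbf u_1+\dots+g_r\mathbf u_r,\qquad 1\le r<k,
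\end{align*}
with $\mathbf u_1,\dots,\mathbf u_r$ independent over $\F(C)$. Some $g=g_j$ is nonconstant. Its pole divisor $(g)_\infty$ is nonzero, and so has degree at least $m$.

Let $\Delta$ be any nonzero $r\times r$ minor of $[\mathbf u_1\cdots\mathbf u_r]$. Replacing $\mathbf u_j$ by $\mathbf u_{r+1}$ turns this minor into $g\Delta$. Hence both $\Delta$ and $g\Delta$ lie in $\mathcal L(Q)$, which gives $\dv\Delta+Q\ge(g)_\infty$. The left side has degree $m$, so equality holds. Thus all the nonzero $r\times r$ minors have the same divisor, and their ratios lie in $\F$. By Cramer's rule, the $\F(C)$--span of $\mathbf u_1,\dots,\mathbf u_r$ has a basis in $\F^k$.

Since $r<k$, there is therefore a nonzero row vector $\mathbf c\in\F^k$ with $\mathbf c\mathbf u_i=0$ for all $i\le r+1$. If $\res\mathbf u_i=\lambda\mathbf x$, then $\lambda\,\mathbf c\mathbf x=0$, and $\mathbf c\mathbf x\ne0$ by the choice of $\mathbf x$. So every $\mathbf u_i$ has residue zero and lies in $\F^k$. But vectors of $\F^k$ that are independent over $\F$ are independent over $\F(C)$, a contradiction.

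Finally, let $\mathbf Y\in\F^{m\times k}$ have rank $k$. Then $\det(\mathbf A\mathbf Y)=\Delta(P)$, where now $\Delta$ is the determinant of $k$ elements of $U$ that are independent over $\F$. We have shown that $0\neq\Delta\in\mathcal L(Q)$. If $\Delta(P)=0$, then $\dv\Delta+Q\ge P$, and comparing degrees gives $\dv\Delta=P-Q$. This contradicts admissibility, so (\ref{eq:mrd}) holds.
\end{proof}

\begin{theorem}\label{thm:construction}
Let $\E/\F$ be any extension of degree $m$ in characteristic zero that has an admissible triple, and let $k\le n\le m$.
\begin{enumerate}[(i)]
\item The output $\mathbf G$ satisfies (\ref{eq:zeros}), and it generates an $[n,k]_{\E/\F}$ MRD code with probability at least $1-\frac{n+k(k-1)}{|S|}$.
\item In that case, if $2t<n-k$, every error of rank at most $t$ can be corrected by solving two linear systems of size polynomial in $m$.
\end{enumerate}
\end{theorem}

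\section{More on Genus One Curves}\label{section:more}
To apply Theorem~\ref{thm:construction}, we need a genus one curve with a prescribed point of degree $m$ and no point of smaller degree. In this section we build a family of curves with the prescribed point, and then find members of the family whose period is divisible by $m$.

Let $\K$ be a subfield of $\F$ such that $\F$ is finitely generated over $\K$ and $\K$ is algebraically closed in $\F$. The case $\K=\F$ is allowed. Fix an elliptic curve $J$ over $\K$ with the following properties.
\begin{enumerate}[(J1)]
\item $\End(J_{\Kb})=\mathbb Z$, and some $j_*\in J(\K)$ has $mj_*\neq0$.
\item If $\K$ is a number field, then for every prime $p\mid m$ the image of $\Gal(\Kb/\K)$ in $\operatorname{GL}(J[p])$ contains $\operatorname{SL}_2(\mathbb F_p)$.
\end{enumerate}
Such a curve exists. The curves $y^2=x^3+ax+b$ with a marked affine point $(x_0,y_0)$ are parametrized by $(a,x_0,y_0)$, and this family has geometric monodromy $\operatorname{SL}_2(\mathbb F_p)$ on the $p$--torsion. Over a number field, Hilbert's irreducibility theorem gives a member whose Galois image contains $\operatorname{SL}_2(\mathbb F_p)$ for all $p\mid5m$. Its marked point is not $m$--torsion. It has no complex multiplication, since $\operatorname{SL}_2(\mathbb F_5)$ is not solvable. If $\K$ is not a number field, use such a curve over $\mathbb Q$.

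\subsection{A family of torsors}
For a nice variety $X$ over $\K$, let $\mathcal H(X)$ be the group of morphisms $X_{\Kb}\to J_{\Kb}$ modulo constants. It equals $\Hom_{\Kb}(\Alb X,J)$, a free abelian group of finite rank with a Galois action.

Suppose that $X\to B$ is a $J$--torsor, with $X$ and $B$ nice. By rigidity and (J1), every $\varphi\in\mathcal H(X)$ has an integer \emph{weight} $w(\varphi)$ such that
\begin{align*}
\varphi(x+j)=\varphi(x)+w(\varphi)j\qquad(x\in X,\ j\in J).
\end{align*}
The elements of weight zero form $\mathcal H(B)$. We say that the torsor has \emph{level $m$} if the weights of the Galois invariant elements of $\mathcal H(X)$ are exactly the multiples of $m$.

\begin{lemma}\label{lemma:generic}
If $X\to B$ has level $m$, then the period of its generic fiber is divisible by $m$.
\end{lemma}
\begin{proof}
If the period is $d$, then the pushout of $X$ under multiplication by $d$ has a rational section. This gives a rational map $\varphi$ from $X$ to $J$, defined over $\K$, with $\varphi(x+j)=\varphi(x)+dj$. A rational map from a smooth variety to an abelian variety is a morphism, so $m\mid d$.
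\end{proof}

We now attach a torsor to $\E/\F$. By equivariant resolution of singularities~\cite[Ch.~3]{kollar}, there is a smooth projective integral $\K$--scheme $\widetilde V$ with function field $\Et$ on which $\Gamma$ acts. The quotient $V=\widetilde V/\Gamma$ has function field $\F$. Let $V^\circ=\Spec R$ be a smooth dense open subset of $V$ over which $\widetilde V\to V$ is \'etale. The integral closure $R_\E$ of $R$ in $\E$ is finite \'etale of degree $m$ over $R$.

The Godeaux--Serre construction~\cite{serretop}, which works over any infinite field, provides a nice variety $W$ of positive dimension on which $\Gamma$ acts freely. Put $Z=\widetilde V\times W$. Let $\Gamma$ permute the coordinates of $J^m$, let $J$ act on $J^m$ by diagonal translation, and define
\begin{align}\label{eq:family}
X=(Z\times J^m)/\Gamma\ \longrightarrow\ B=\big(Z\times(J^m/J)\big)/\Gamma.
\end{align}
The action of $\Gamma$ is free and commutes with that of $J$. So $X$ and $B$ are smooth and projective, and $X\to B$ is a $J$--torsor. The generic fiber of the projection $\pi:B\to V$ is a twisted form of $W\times(J^m/J)$ over $\F$. It is geometrically integral, and $\K$ is algebraically closed in $\F$, so $B$ and $X$ are nice. Note that $\dim B\ge2$.

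\begin{lemma}\label{lemma:family}
The torsor (\ref{eq:family}) has the following properties.
\begin{enumerate}[(i)]
\item It has level $m$.
\item Let $b\in\pi^{-1}(V^\circ)$ be a point, not necessarily closed, such that the period of the fiber $X_b$ is divisible by $m$. Then $\E_b=R_\E\otimes_R\K(b)$ is a field, and $\E_b/\K(b)$ has an admissible triple.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The sum of the coordinates of $J^m$ descends to a morphism $X\to J$ of weight $m$. Conversely, let $\varphi\in\mathcal H(X)$ be Galois invariant. Writing $[z,y]$ for the image in $X$ of $(z,y)\in Z\times J^m$, put
\begin{align*}
\psi(z,y)=\varphi([z,y])-\varphi([z,0]).
\end{align*}
This is a $\Gamma$--invariant morphism defined over $\K$. By rigidity, $\psi(z,y)=\sum_ia_iy_i$ with integers $a_i$ that are constant on each component of $Z_{\Kb}$. The Galois group of $\K$ permutes these components transitively, so the $a_i$ do not depend on $z$. Since $\Gamma$ is transitive on $[m]$, they are all equal. Hence $w(\varphi)=ma_1$.

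(ii) Each of the $m$ subvarieties $\{y_i=0\}$ of $J^m$ maps isomorphically onto $J^m/J$, and $\Gamma$ permutes them as it permutes $[m]$. They therefore define a morphism over $B$,
\begin{align*}
\big(Z\times[m]\times(J^m/J)\big)/\Gamma\ \longrightarrow\ X.
\end{align*}
Over $\pi^{-1}(V^\circ)$, its source is the pullback of $\Spec R_\E\to V^\circ$. So $X_b$ has a point with values in $\E_b$, an \'etale algebra of degree $m$ over $\K(b)$. All closed points of $X_b$ have degree divisible by $m$. Hence $\E_b$ is a field, and it is the residue field of a closed point $P$.

Let $Q$ be the translate of $P$ by $j_*$. The divisor $Q-P$ has class $mj_*\neq0$ in $\Jac X_b=J$, so $(X_b,P,Q)$ is admissible.
\end{proof}

\subsection{Restriction to a curve}
The next lemma reduces the dimension of the base without enlarging $\K$. Related statements appear in~\cite[Cor.~6.1]{ghms} and~\cite{graberstarr}.

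\begin{lemma}\label{lemma:curve}
Let $X\to B$ have level $m$, where $B$ has dimension $d\ge2$ and is embedded in a projective space. For a Zariski dense set of $(d-1)$--tuples of hyperplanes defined over $\K$, their intersection $D$ with $B$ is a nice curve and the restricted torsor $X_D\to D$ has level $m$.
\end{lemma}
\begin{proof}
It suffices to make the restriction $\mathcal H(X)\to\mathcal H(X_D)$ bijective, since it respects weights and the Galois action. Bijectivity is unaffected by extending the ground field. We may thus assume that $\K$ is a finitely generated subfield of $\mathbb C$, and retain from the hypothesis only an element $\varphi_0\in\mathcal H(X)$ of weight $m$.

Let $\mathcal U$ be the variety of tuples of hyperplanes that meet $B$ transversally, and let $D_u$ be the curve given by $u\in\mathcal U$. By the Lefschetz hyperplane theorem, $D_u$ is geometrically connected, and $\pi_1(D_u)\to\pi_1(B)$ is onto for the complex topology. Fix a prime $p$, and take cohomology over $\Kb$ with coefficients in $\mathbb Q_p$.

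We claim that a class $\alpha\in H^1(D_u)$ with finite orbit under the geometric monodromy of $\mathcal U$ comes from $H^1(B)$. This statement does not depend on $u$. So let $d-2$ of the hyperplanes cut out a smooth surface $B'$, and let the last one move in a Lefschetz pencil. By the Picard--Lefschetz formula, the orbit contains $\alpha+i\langle\alpha,\delta\rangle\delta$ for every vanishing cycle $\delta$ and every $i\in\mathbb Z$. Hence $\alpha$ is orthogonal to all vanishing cycles, which means that it comes from $H^1(B')=H^1(B)$~\cite[Ch.~2--3]{voisin}.

The arithmetic fundamental group of $\mathcal U$ acts on $H^1(D_u)\oplus H^1(J)$ through a compact $p$--adic Lie group $\Pi$. The Frattini subgroup of $\Pi$ is open. By Hilbert's irreducibility theorem, $\Gal(\Kb/\K)$ therefore acts through all of $\Pi$ for a Zariski dense set of $u\in\mathcal U(\K)$~\cite[\S10.6]{serremw}. Fix such a $u$, and put $D=D_u$.

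A morphism $\varphi:D_{\Kb}\to J_{\Kb}$ is defined over a finite extension of $\K$, so $\varphi^*:H^1(J)\to H^1(D)$ commutes with an open subgroup of $\Pi$. Geometric monodromy acts trivially on $H^1(J)$, so the classes in the image of $\varphi^*$ have finite orbits and come from $B$. The map $\Jac D\to\Alb B$ is onto with connected kernel, because it is onto on integral first homology. The homomorphism induced by $\varphi$ vanishes on this kernel. Thus $\mathcal H(B)\to\mathcal H(D)$ is onto.

Now let $\varphi\in\mathcal H(X_D)$. The element $m\varphi-w(\varphi)\varphi_0|_{X_D}$ has weight zero, so it comes from $\mathcal H(B)$. Hence $m\varphi$ extends to some $\psi\in\mathcal H(X)$. Since $X\to B$ is a fiber bundle with connected fibers, $\pi_1(X_D)\to\pi_1(X)$ is onto. Therefore $\psi$ maps $\pi_1(X)$ into $m\pi_1(J)$, and so $\psi=m\psi'$ with $\psi'\in\mathcal H(X)$. As $\mathcal H(X_D)$ is torsion free, $\psi'$ restricts to $\varphi$. The surjectivity on $\pi_1$ also shows that restriction is injective.
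\end{proof}

\subsection{Restriction to a closed point}
Over a number field we go one step further. The difficulty is that we have no control over the Mordell--Weil group of $J$ over the residue field of a closed point. We avoid it by taking traces down to a fixed number field, and by forcing these traces to be divisible at one suitably chosen prime.

We use Hilbert's irreducibility theorem, including the fact that Hilbert sets over a number field are dense in the product of finitely many completions~\cite{ekedahl}. We also use the following two results.

\emph{N\'eron's specialization theorem}~\cite[\S11.1]{serremw}. For an abelian variety over a rational function field over a number field, specialization is injective on the group of rational points, for all values of the variables outside a thin set.

\emph{Kummer theory} (Ribet~\cite{ribet}; see \cite[Thm.~1]{bertrand} and \cite[App.~2]{hindry}). Let $A$ be an abelian variety over a number field $\K$, and let $a\in A(\K)$ have Zariski dense multiples. For $M\ge1$ and $Ma'=a$, consider the homomorphism $\sigma\mapsto\sigma a'-a'$ from $\Gal(\Kb/\K(A[M]))$ to $A[M]$. The index of its image is bounded independently of $M$. In particular, there is an integer $c\ge1$ such that the image contains $cA[M]$ for all~$M$.

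\begin{lemma}\label{lemma:point}
Let $\K$ be a number field, and let $X\to D$ be a $J$--torsor of level $m$ over a nice curve. Let $f\in\K(D)$ be nonconstant, and let $\K_1/\K$ be finite. Then, outside any given finite subset of $D$, there is a closed point $b$ such that $\K(b)=\K(f(b))$, this field is linearly disjoint from $\K_1$ over $\K$, and the period of $X_b$ is divisible by $m$.
\end{lemma}
\begin{proof}
Enlarge $\K_1$ so that it is Galois over $\K$ and $\Gal(\Kb/\K_1)$ acts trivially on $J[m]$ and on $\mathcal H(X)$. Call a finite extension $\K'/\K$ \emph{allowed} if it is linearly disjoint from $\K_1$. Passing to an allowed extension preserves (J2) and the invariants of $\mathcal H(X)$, and hence the level.

\emph{Step 1: The Albanese variety.} Hilbert's irreducibility theorem, applied to a finite map $X\to\mathbb P^2$, gives an allowed $\K'$ over which $X$ has a point. We use it as a base point, denote its image in $D$ by $o$, and put $A=\Alb X_{\K'}$.

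Over $\mathbb C$, the sequence $H_1(J)\to H_1(X)\to H_1(D)\to0$ of integral homology groups is exact. Its first map is injective, because $\mathcal H(X)$ has an element of nonzero weight. So we have an exact sequence of abelian varieties
\begin{align}\label{eq:alb}
0\longrightarrow J\longrightarrow A\xrightarrow{\ \rho\ }\Jac D\longrightarrow0.
\end{align}
The Albanese map is $J$--equivariant, so it identifies the fiber of $X$ over a point $b$ with $\rho^{-1}([b-o])$. The level hypothesis implies that every element of $\Hom_{\K'}(A,J)$ restricts on $J$ to a multiple of $m$.

Let $N$ be the identity component of the common kernel of these homomorphisms. It does not change under further allowed extensions. By Poincar\'e reducibility, $\Hom_{\K'}(N,J)=0$, and there are $\K'$--isogenies $J^s\to A/N$ and $N\times J^s\to A$ for some $s$. We claim that
\begin{align}\label{eq:torsion}
J[m]\subset N.
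\end{align}
Let $p\mid m$. By (J2) and Nakayama's lemma, the Galois action on the Tate module $T_pJ$ spans the full matrix algebra $\End_{\mathbb Z_p}(T_pJ)$. It follows that $T_p(A/N)\cong(T_pJ)^s$ as Galois modules. The group $\Hom_{\K'}(A/N,J)\otimes\mathbb Z_p$ is saturated in the group of equivariant maps $T_p(A/N)\to T_pJ$, and both have rank $s$, so they coincide. Hence the $\K'$--homomorphisms $A/N\to J$ have no common kernel on the $p$--torsion. They all vanish on the image of $J[m]$, and this proves (\ref{eq:torsion}).

\emph{Step 2: A point with dense multiples.} Choose a finite map from $N\times J$ to a projective space of the same dimension. Let $\K_2\supseteq\K_1\K'$ be a number field over which all endomorphisms of $N\times J$ are defined. These endomorphisms are points of $N\times J$ over the function field $\K_2(N\times J)$, and so are rational points of its Weil restriction along the finite map.

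A thin set over $\K_2$ meets the $\K'$--points in a thin set~\cite[\S9.4]{serremw}. By the theorems of N\'eron and Hilbert, some fiber over a $\K'$--point is therefore irreducible over $\K_2$ and is not killed by any nonzero endomorphism. Its residue field is allowed, and we replace $\K'$ by it. From now on $\K'$ is fixed.

The resulting point of $N\times J$ lies in no proper algebraic subgroup. So there is a point $z\in N(\K')$ with Zariski dense multiples, and $J(\K')$ has rank $r\ge1$. Let $j_1,\dots,j_r$ be a basis of $J(\K')$ modulo torsion. Then
\begin{align*}
a=(z,j_1,\dots,j_r)\in N\times J^r
\end{align*}
has dense multiples. Indeed, the identity component of their closure is defined over $\K'$ and maps onto $N$ and onto $J^r$, and $\Hom_{\K'}(N,J)=0$.

\emph{Step 3: The prime.} Let $c$ be the constant that Kummer theory attaches to $a$ over $\K'$, and put $M=cm$. Let $c'$ be a common multiple of the order of $J(\K')_{\mathrm{tors}}$ and the degree of an isogeny $N\times J^s\to A$ over $\K'$. By (\ref{eq:torsion}), we can choose $j_0\in J\cap N$ of order $m$, and then $j_0'\in N$ with $c'j_0'=j_0$.

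At level $c'M$, the Kummer image contains all the $c'm$--torsion of $N\times J^r$. Let $\sigma$ be an element with image $(j_0',0,\dots,0)$. It fixes $N[c'M]$ and $J[c'M]$, and hence $A[M]$. It also fixes every $M$--division point in $J$ of every element of $J(\K')$. Finally, for $z'\in N$ with $Mz'=z$, we have $\sigma z'-z'=j_0$.

Take a finite Galois extension of $\K'$ over which all these points are defined. By Chebotarev's theorem, there is a prime $v\nmid M$ of $\K'$, of good reduction for $A$ and $D$, with a decomposition group generated by the restriction of $\sigma$. Since $\rho(j_0)=0$, we get
\begin{gather}
J(\K')\subset M\,J(\K'_v),\label{eq:loc1}\\
\rho(z')\in(\Jac D)(\K'_v).\label{eq:loc2}
\end{gather}
Moreover, for every integer $d$,
\begin{align}\label{eq:loc3}
dz\in M\,A(\K'_v)\quad\Longrightarrow\quad m\mid d.
\end{align}
Indeed, in this case $dz'$ differs from a point of $A(\K'_v)$ by an element of $A[M]\subset A(\K'_v)$. So $\sigma$ fixes $dz'$, that is, $dj_0=0$.

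\emph{Step 4: The closed point.} Let $\mathcal D$ be a smooth proper model of $D$ over the integers of $\K'_v$, and let $\varpi$ be a uniformizer. Put $e=2g+1$, where $g$ is the genus of $D$. By (\ref{eq:loc2}), and since $D$ has a rational point, there is a line bundle $\mathcal N$ on $\mathcal D$ whose generic fiber has class $\rho(z')+e\,o$. Let $\mathcal M$ be a line bundle on $D_{\K'}$ of class $\rho(z)+Me\,o$. Then $\mathcal M\cong\mathcal N^{M}$ over $\K'_v$.

All positive powers of $\mathcal N$ have vanishing $H^1$ on the special fiber, so their sections lift to $\mathcal D$. Choose a section $h_0$ of $\mathcal N$ that is nonzero on the special fiber. Since $H^1(\mathcal N^{M-1})=0$ there, sections of $\mathcal N^M$ can be prescribed freely on the zero divisor of $h_0$ in that fiber. So $\mathcal N^M$ has a section $h_1$ with no zero in common with $h_0$. Consider the nonempty open subset
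\begin{align*}
\Theta=h_0^M+\varpi h_1+\varpi^2H^0(\mathcal D,\mathcal N^M)
\end{align*}
of $H^0(D_{\K'},\mathcal M)\otimes\K'_v$. Suppose that $h\in\Theta$ has a zero $y$ over a finite extension of $\K'_v$. Extend $y$ to an integral point of $\mathcal D$, and trivialize $\mathcal N$ along it. Then
\begin{align*}
h_0(y)^M\equiv-\varpi h_1(y)\pmod{\varpi^2}.
\end{align*}
So $h_0(y)$ is not a unit, $h_1(y)$ is a unit, and $\varpi$ has the same valuation as $h_0(y)^M$. Thus $M$ divides the ramification index of that extension.

Since $\mathcal M$ is very ample, the variety of pairs $(h,y)$ with $h(y)=0$ is a vector bundle over $D$, and so is geometrically integral. Hence the sections $h$ whose divisor is a single closed point over $\K_1\K'$ contain a Hilbert subset of $H^0(D_{\K'},\mathcal M)$.

We impose one more condition. The divisors of the $[\K':\K]$ conjugates of $h$ over $\K$ should avoid the given finite set and the poles of $f$, and $f$ should take $Me[\K':\K]$ distinct values on them. This is a Zariski open condition on $H^0(D_{\K'},\mathcal M)$, viewed as a $\K$--space. To see that it is nonempty, note that over $\Kb$ the conjugates vary independently in very ample linear systems. The pairs of distinct points with equal values of $f$ form a family of dimension at most one, and each pair imposes two conditions on a section. So general sections satisfy the condition. It therefore holds on a dense open subset for the product of the topologies of the primes of $\K'$ that lie over the same prime of $\K$ as $v$.

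By the density of Hilbert sets, some $h\in\Theta$ defined over $\K'$ meets all these requirements. Its divisor is a closed point of $D_{\K'}$, with residue field $\LL$, say. Let $b$ be its image in $D$. Then $\LL=\K(f(b))=\K(b)$, the field $\LL$ is allowed, and $M$ divides the ramification index of every prime of $\LL$ above $v$.

\emph{Step 5: The period.} View $b$ as an $\LL$--point, and put $\beta=[b-o]\in(\Jac D)(\LL)$. By the choice of $\mathcal M$,
\begin{align*}
\Tr_{\LL/\K'}\beta=[\dv h-Me\,o]=\rho(z).
\end{align*}
The class of $X_b$ is the image of $\beta$ under the connecting homomorphism of (\ref{eq:alb}). If $X_b$ has period $d$, then $d\beta=\rho(y)$ for some $y\in A(\LL)$, and therefore
\begin{align}\label{eq:trace}
\Tr_{\LL/\K'}y-dz\in J(\K').
\end{align}
The reduction of $\Tr_{\LL/\K'}y$ modulo $v$ is a sum over the primes of $\LL$ above $v$. Each term is the ramification index times a trace between the residue fields, and so is divisible by $M$. The reduction map on $A(\K'_v)$ is onto, and its kernel is $M$--divisible because $v\nmid M$. Hence $\Tr_{\LL/\K'}y\in M\,A(\K'_v)$. Now (\ref{eq:trace}) and (\ref{eq:loc1}) give $dz\in M\,A(\K'_v)$, and (\ref{eq:loc3}) gives $m\mid d$.
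\end{proof}

\section{Proofs of Theorems~\ref{thm:main}, \ref{thm:number} and~\ref{thm:construction}}\label{section:proofs}
We begin with Theorem~\ref{thm:construction}, since the other two depend on it.

\begin{proof}[Proof of Theorem~\ref{thm:construction}]
(i) By linearity of the determinant, $\mathbf G_{ij}=\det[\mathbf B_{:,j}\ \ \mathbf B_{:,\mathcal Z_i}]$, which vanishes for $j\in\mathcal Z_i$. As a polynomial in the entries of $\mathbf B$, the determinant of $\mathbf T$ has degree at most $k(k-1)$. Under (\ref{eq:cond}) it is nonzero; this is deduced from the GM--MDS theorem in~\cite[Sec.~V]{yrh}. Since $\mathbf R\mapsto\mathbf A\mathbf R$ maps $\E^{m\times n}$ onto $\E^{k\times n}$, the product
\begin{align*}
\det\mathbf T\cdot\det\mathbf R_{[n],:}
\end{align*}
is a nonzero polynomial in the entries of $\mathbf R$, of degree at most $n+k(k-1)$. By the Schwartz--Zippel lemma, it vanishes with probability at most $(n+k(k-1))/|S|$. When it does not vanish, $\mathbf B$ is an MRD matrix by Lemma~\ref{lemma:mrd}, and $\mathbf G$ has the same row space.

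(ii) We may assume $t\ge1$. Let $\mathbf A'$, $U'$ and $\mathbf x'$ be the objects of the construction with $t$ in place of $k$. Suppose that $\mathbf y=\mathbf c\mathbf B+\boldsymbol\varepsilon$ is received, where $\boldsymbol\varepsilon$ has rank at most $t$. The decoder finds a nonzero $\boldsymbol\Phi\in\F^{n\times m}$ with
\begin{align}\label{eq:key}
\mathbf B\boldsymbol\Phi\mathbf A'^\top=0,\qquad\mathbf y\boldsymbol\Phi\mathbf A'^\top=0,
\end{align}
and then solves $\mathbf c\mathbf B\boldsymbol\Phi=\mathbf y\boldsymbol\Phi$ for $\mathbf c$.

We first show that (\ref{eq:key}) has a nonzero solution. For $\mathbf u\in U$ and $\mathbf u'\in U'$, the $k\times t$ matrix $\mathbf u\mathbf u'^\top$ is regular outside $Q$, and its polar part at $Q$ has the form
\begin{align*}
\lambda\,\mathbf x\mathbf x'^\top\tau^{-2}+(\mathbf x\mathbf a^\top+\mathbf b\mathbf x'^\top)\tau^{-1}
\end{align*}
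with $\lambda$, $\mathbf a$, $\mathbf b$ over $\F(Q)$. These polar parts form a space of dimension $k+t$ over $\F(Q)$. The residue theorem imposes $kt$ linear conditions over $\F$ on them. The conditions are independent, already on the terms $\mathbf x\mathbf a^\top\tau^{-1}$, because the $x_i$ are independent. A matrix of functions regular outside $Q$ is determined by its polar part up to $kt$ constants. Hence the matrices $\mathbf u\mathbf u'^\top$ span an $\F$--space of dimension at most $m(k+t)$.

Evaluating at $P$, we see that $\boldsymbol\Phi\mapsto\mathbf B\boldsymbol\Phi\mathbf A'^\top$ has rank at most $m(k+t)$ over $\F$. The matrices with $\boldsymbol\varepsilon\boldsymbol\Phi=0$ form a space of dimension at least $m(n-t)>m(k+t)$, so a nonzero one satisfies (\ref{eq:key}).

Now let $\boldsymbol\Phi$ be any nonzero solution. The vector $\boldsymbol\varepsilon\boldsymbol\Phi$ has rank at most $t$, so it equals $\boldsymbol\eta\mathbf Y^\top$ with $\boldsymbol\eta\in\E^t$ and $\mathbf Y\in\F^{m\times t}$ of rank $t$. By (\ref{eq:key}), $\boldsymbol\eta(\mathbf A'\mathbf Y)^\top=0$, and Lemma~\ref{lemma:mrd} gives $\boldsymbol\eta=0$. Thus the transmitted $\mathbf c$ satisfies $\mathbf c\mathbf B\boldsymbol\Phi=\mathbf y\boldsymbol\Phi$.

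For uniqueness, write $\boldsymbol\Phi=\mathbf Y_1\mathbf Y_2^\top$ with both factors over $\F$ and of full column rank. If this rank were at most $k$, then $\mathbf B\mathbf Y_1$ would have independent columns, and (\ref{eq:key}) would give $\mathbf A'\mathbf Y_2=0$. This is impossible for an MRD matrix. So $\boldsymbol\Phi$ has rank greater than $k$, and $\mathbf B\boldsymbol\Phi$ has rank $k$ by (\ref{eq:mrd}).
\end{proof}

The proof of (i) used only that $\mathbf A$ is a $k\times m$ MRD matrix, and the necessity of (\ref{eq:cond}) was shown in Section~\ref{section:setup}. To prove Theorems~\ref{thm:main} and~\ref{thm:number}, it therefore suffices to find a $k\times m$ MRD matrix for each $k\le m$. The following lemma allows us to look for it over a residue field.

\begin{lemma}\label{lemma:lift}
Let $\mathcal O$ be a regular local ring with fraction field $\F$ and residue field $\LL$, of any characteristic. Let $\mathcal O_\E\subset\E$ be an $\mathcal O$--algebra that is free of rank $m$, and suppose that $\E_\LL=\mathcal O_\E\otimes_{\mathcal O}\LL$ is a field. Then every lift $\mathbf A\in\mathcal O_\E^{k\times m}$ of an MRD matrix for $\E_\LL/\LL$ is an MRD matrix for $\E/\F$.
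\end{lemma}
\begin{proof}
A regular system of parameters defines a lexicographic valuation of $\F$. Its valuation ring $\mathcal V$ dominates $\mathcal O$ and has residue field $\LL$. Let $\mathbf Y\in\F^{m\times k}$ have rank $k$. Multiply $\mathbf Y$ on the right by the inverse of a $k\times k$ submatrix whose determinant has least valuation. By Cramer's rule, $\mathbf Y$ now has entries in $\mathcal V$. It contains an identity submatrix, so its reduction has rank $k$. The element $\det(\mathbf A\mathbf Y)$ of $\mathcal O_\E\otimes_{\mathcal O}\mathcal V\subset\E$ then has nonzero image in $\E_\LL$, and so is nonzero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:number}]
Take $\K=\F$ in Section~\ref{section:more}, so that $V=\Spec\F$. By Lemmas~\ref{lemma:family}(i) and~\ref{lemma:curve}, the torsor (\ref{eq:family}) has level $m$ over some nice curve $D\subset B$. Lemma~\ref{lemma:point}, with $\K_1=\Et$, gives a closed point $b$ such that $\F'=\K(b)$ is linearly disjoint from $\Et$ and $m$ divides the period of $X_b$. By Lemma~\ref{lemma:family}(ii), $\E\F'/\F'$ has an admissible triple, and Theorem~\ref{thm:construction} applies.

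If $\Gamma$ contains an $m$--cycle, then by Chebotarev's theorem some prime of $\F$ is inert in $\E$. Lemma~\ref{lemma:lift} lifts the Gabidulin codes over the finite residue fields to $\E/\F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In case (a), let $\K$ be the algebraic closure of $\mathbb Q$ in $\F$; it is a number field, and $\dim V\ge1$. In case (b), let $\K$ be the algebraic closure in $\F$ of the given subfield; then $\dim V\ge2$.

It suffices to find a point $b\in\pi^{-1}(V^\circ)$ such that
\begin{align}\label{eq:goal}
\K(b)=\K(\pi(b))\quad\text{and}\quad m\text{ divides the period of }X_b.
\end{align}
Indeed, let $\mathcal O$ be the local ring of the smooth variety $V^\circ$ at $\pi(b)$, and let $\mathcal O_\E=R_\E\otimes_R\mathcal O$. The residue extension is $\E_b/\K(b)$. By Lemmas~\ref{lemma:family}(ii) and~\ref{lemma:mrd}, it has a $k\times m$ MRD matrix for every $k\le m$, and Lemma~\ref{lemma:lift} lifts this matrix to $\E/\F$.

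By Lemmas~\ref{lemma:family}(i) and~\ref{lemma:curve}, there is a nice linear section $D\subset B$ of dimension one over which the torsor has level $m$. Since such sections are Zariski dense, we may assume that $D$ is general. It then passes through a general geometric point $y$ of $B$ with a general tangent direction. In particular, $D$ meets $\pi^{-1}(V^\circ)$ and $\pi|_D$ is nonconstant.

In case (a), choose $f\in R$ that is nonconstant on $D$. Lemma~\ref{lemma:point} gives a closed point $b\in D\cap\pi^{-1}(V^\circ)$ whose fiber has period divisible by $m$, and
\begin{align*}
\K(b)=\K(f(b))\subseteq\K(\pi(b))\subseteq\K(b).
\end{align*}
So (\ref{eq:goal}) holds.

In case (b), the fiber of $\pi$ through $y$ is smooth at $y$ and has dimension at most $\dim B-2$. Hence $\dim B-1$ general hyperplanes through $y$ meet it only in the reduced point $y$. The finite map $D\to\pi(D)$ thus has a geometric fiber consisting of one reduced point, and so is birational. By Lemma~\ref{lemma:generic}, the generic point $b$ of $D$ satisfies (\ref{eq:goal}).
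\end{proof}

\end{document}
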